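# Tight Memory Bounds for Learning Hidden Subcubes, and the Value of a Second Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory needed for the core problem of Brown, Bun and Smith (COLT 2022), from which their lower bounds for natural models are derived. A learner streams $N$ examples from a mixture of $k$ subcubes of $\{\pm1\}^d$, each with at most $\rho$ fixed coordinates. They proved a one-pass bound of $\Omega(k^2d/(N\rho^4))$ bits for $\rho=o(d^{1/4})$. We show that, for a small constant advantage, the answer is
$$\Theta\Big(\frac{k^2d}{N\rho}+k\log\frac{2d}{\rho}\Big)$$
for every $\rho\le d$ and every $N\ge Ck\log(2d/\rho)$.

For $p\ge2$ passes the leading term falls by more than a factor of $p$. Up to one logarithmic factor it equals $k^2d/(pN\rho\Gamma)$, where $\Gamma=2^{\sqrt{2\log\min\{k,N/k\}}}$. We prove the lower bound and give an algorithm that attains it. As a consequence, two passes over $N$ examples can be worth more than one pass over $N\,\mathrm{polylog}(N)$ fresh examples.

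## 1 Introduction

Training a sparse model can take far more memory than storing it, because the learner must keep many features until it finds out which ones matter. Brown, Bun and Smith (2022), henceforth BBS, proved this for several natural classes, including sparse linear classifiers over quadratic features. Their bounds all come from one distributional problem. We ask exactly how much memory that problem needs, and how much is saved by rereading the data.

**The Core Problem.** There are $k$ subpopulations. Each is uniform on a random subcube of $\{\pm1\}^d$, whose number of fixed coordinates is uniform in $\{0,\dots,\rho\}$. An example consists of a uniform index $j\in[k]$ and a point from subpopulation $j$. After $N$ examples, the learner must tell a fresh example from a uniformly random pair with advantage $\delta$.

The main theorem of BBS gives a one-pass space bound whose leading term is
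$$\Omega\Big(\frac{k^2d}{N}\Big(\frac{\delta}{\rho+1}-\frac{\rho}{d}\Big)^4\Big).$$
For constant $\delta$ and $\rho=o(d^{1/4})$, they state it as $\Omega(k^2d/(N\rho^4))$. Their algorithm has leading term $\tilde O(k^2d/(N\rho))$.

**Tight Bounds for One Pass.** We close this gap, including the logarithmic factors, and remove the restriction on $\rho$. Throughout, $C$ is a large absolute constant and logarithms are in base 2.

**Theorem 1** (Informal; see Lemma 8 and Theorems 9 and 13). *Fix a small constant advantage. For all $k$, all $1\le\rho\le d$ and all $N\ge Ck\log(2d/\rho)$, the one-pass space complexity of the core problem is*
$$\Theta\Big(\frac{k^2d}{N\rho}+k\log\frac{2d}{\rho}\Big).$$

The dependence on the advantage is linear. Every $\delta\ge\rho/d$ requires $\delta k^2d/(128N\rho)$ bits.

**Nearly Tight Bounds for Multiple Passes.** One might expect $p$ passes to divide the leading term by $p$. There is a further saving, and we determine its size.

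**Theorem 2** (Informal; see Theorems 10 and 14). *Fix a small constant advantage. Let $U=\min\{k,N/k\}$ and $\Gamma=2^{\sqrt{2\log U}}$. Every $p$-pass learner needs space*
$$\Omega\Big(\frac{k^2d}{pN\rho\,\Gamma}\Big).$$
*If $p\ge2$, $k\ge C$ and $N\ge Ck\log(2d/\rho)$, there is a $p$-pass learner with space*
$$O\Big(\frac{k^2d\log U}{pN\rho\,\Gamma}\Big)+\tilde O\Big(k+\frac{N\Gamma}{k}\Big).$$

The additive term is negligible, for example, when $p$ is constant, $k$ and $d$ are polynomial in $d/\rho$, and $N/k\le\min\{k,(d/\rho)^{0.99}\}$.

**Discussion.** BBS conjectured that their bounds extend to several passes, and suggested that $p$ passes over $N$ examples should be no more useful than $pN$ fresh examples. For the core problem, their tradeoff does extend up to a factor of $N^{o(1)}$. The comparison with fresh examples fails.

To see this, take $\rho=1$, $k=d$ and $N=d^{3/2}$. Two passes need only $O(d^{3/2}2^{-\sqrt{\log d}}\log d)$ bits. A one-pass learner with that much memory needs
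$$\Omega\big(N\cdot2^{\sqrt{\log d}}/\log d\big)$$
examples. The reason is that the first pass can locate *bursts*, short periods in which one subpopulation appears unusually often. Features stored at the start of a burst can be discarded sooner.

Our method also applies to the natural classes. Agnostically learning direct sums of $k$ dictators to excess error $\varepsilon$ in one pass takes $\Omega(k^2d/(\varepsilon^2N))$ bits (Appendix D).

Some questions remain open. A factor of $\log U$ separates the leading terms in Theorem 2. Our algorithms are for the core distribution and for advantage below a small constant. For $N\ll k\log(d/\rho)$ we prove a stronger lower bound, but no matching upper bound.

**Techniques.** We study the *sensitivity* of the learner. This is the squared Hellinger distance by which its output moves when one more coordinate is fixed, summed over coordinates.

First, we show that advantage $\delta\ge\rho/d$ requires sensitivity $\Omega(\delta d/\rho)$. We run a hybrid argument on the test point while the training distribution stays unchanged. Bessel's inequality controls the first-order terms, which is why the loss in $\delta/\rho$ is only linear.

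Second, we bound sensitivity by information. We divide the arrivals of a subpopulation into groups, and charge $2^a$ for each bit retained about a group of size $a$. For one pass, singletons suffice. For several passes, we end a group of size $a$ at a gap of length about $k2^a/\Gamma$. No such gap exists with probability roughly $2^{-(\log\Gamma)^2/2}$, and this determines $\Gamma$. The exceptional arrivals are the bursts that our algorithm uses.

## 2 Related Work

**The Core Problem.** We take three ideas from BBS: conditioning the information cost on the parameters and the arrival order, using a one-pass learner's ignorance of future arrivals, and learning by eliminating candidate coordinates. They also remark that knowing the arrival order in advance can lower the information cost. Theorem 2 quantifies this effect for space.

The closest later work is by Li, Wang and Zhang (2025). They address the multi-pass question of BBS and announce a bound of $\tilde\Omega(d\kappa^2/(pN))$ for its learning problems, where $\kappa=\tilde\Theta(k)$ is the hypothesis length. We compare only with this statement from their abstract, and have not examined the hypotheses of their formal theorems. Theorem 14 shows that, for the core problem with i.i.d. arrivals, a bound of this shape cannot hold for all $N$ if the tilde hides only polylogarithmic factors. Theorem 10 shows that it does hold whenever $\Gamma$ and $\rho$ are polylogarithmic. For $\Gamma$, this includes the case $N=\tilde O(k)$. We use none of their results.

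**Information Complexity for Streams.** Our information terms are variants of those of Braverman, Garg and Woodruff (2020) and of their multi-pass extension by Braverman et al. (2024). The Hellinger cut-and-paste method is due to Bar-Yossef et al. (2004) and Jayram (2009), and Braverman et al. (2016) applied it to statistical estimation. Lemma 7 adapts that method. A linear dependence on the advantage has a precedent in the disjointness bound of Braverman and Moitra (2013). Shamir (2014) and Garg et al. (2026) prove tradeoffs for detecting a single planted structure. Our problem asks for prediction on $k$ randomly interleaved ones.

**Algebraic Problems.** Raz (2018) proved that learning parities needs quadratic memory or exponentially many examples. Lyu et al. (2023) extended this to any constant number of passes, and showed that a growing number of passes saves memory.

**Memorization.** Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) study subcubes with about $\sqrt d$ fixed coordinates and few examples per subcube. They bound the information in the final hypothesis. Theorem 9(b) is a counterpart for working memory.

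## 3 Task Definitions

A *literal* is a pair $(i,b)\in[d]\times\{\pm1\}$. A *restriction* $f$ is a set of literals on distinct coordinates, and the remaining coordinates are *free* in $f$. Let $P_f$ be the uniform distribution on $\{x\in\{\pm1\}^d:x_i=b\text{ for all }(i,b)\in f\}$.

**Definition 3** (Core Problem; Task C of BBS). Draw $F=(F_1,\dots,F_k)$ with independent entries. To draw $F_j$, choose $r$ uniformly from $\{0,\dots,\rho\}$ and then a uniform restriction of size $r$. Independently, draw a uniform arrival order $S\in[k]^N$. Given $S$ and $F$, draw $X_t\sim P_{F_{S_t}}$ independently. The stream is $(S_1,X_1),\dots,(S_N,X_N)$.

The learner outputs $h:[k]\times\{\pm1\}^d\to[0,1]$, its probability of declaring a test pair structured. Write $h_j(f)=\mathbb E_{Y\sim P_f}\,h(j,Y)$. The learner's *advantage* is
$$\mathbb E\ \frac1k\sum_{j=1}^k\big(h_j(F_j)-h_j(\emptyset)\big).$$

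**Definition 4** (Learners). A $p$-pass learner with space $s$ reads the stream $p$ times in the same order, and keeps a state in $\{0,1\}^s$ between examples. Its update rule is arbitrary and may depend on the pass, the time and a read-only random string. The final state and the random string determine $h$.

In the lower bounds we fix the best random string, so the learner is deterministic. We assume $N\ge k$ and $0<\delta\le1$, and write
$$T=\frac Nk,\qquad D=\frac d\rho,\qquad\Phi=\min\{\delta D,(\delta D)^2\},\qquad U=\min\Big\{k,\frac T\delta\Big\},\qquad\Gamma=2^{\sqrt{2\log U}}.$$
For constant $\delta$, this $\Gamma$ is within a constant factor of the one in Theorem 2. An *arrival* of $j$ is a time $t$ with $S_t=j$.

## 4 A Lower Bound for a Single Subpopulation

Fix a deterministic $p$-pass learner and an arrival order $S$. Let $\mu_F$ be the distribution of the final state when the parameters are $F$. If $i$ is free in $F_j$, let $F^{j,i,b}$ be $F$ with the literal $(i,b)$ added to $F_j$. With $\mathrm H^2(\mu,\nu)=\sum_\omega(\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)})^2$, define the *sensitivity*
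$$\sigma_j(S,F)=\frac12\sum_{i\text{ free in }F_j}\ \sum_{b=\pm1}\mathrm H^2(\mu_F,\mu_{F^{j,i,b}}).$$

Let $\delta_j(S)=\mathbb E[h_j(F_j)-h_j(\emptyset)\mid S]$, which is at most 1. Let $n_j$ be the number of arrivals of $j$. The function $\psi(x)=x+\sqrt x$ is increasing and concave, and
$$\psi(x)\ge2y\ge0\quad\Longrightarrow\quad x\ge\min\{y,y^2\}.\tag{1}$$

**Lemma 5** (Advantage). *If $D\ge2$, then for all $S$ and $j$,*
$$\delta_j(S)\le\frac2D\,\mathbb E_F\,\psi(\sigma_j(S,F))\qquad\text{and}\qquad\delta_j(S)\le\frac2D\,\mathbb E_F\sqrt{2^{n_j}\sigma_j(S,F)}.$$

*Proof.* Condition on $|F_j|=r$, and list the literals of $F_j$ in a uniformly random order as $\ell_1,\dots,\ell_r$. Then
$$h_j(F_j)-h_j(\emptyset)=\sum_{a=1}^r\big(h_j(\ell_{\le a})-h_j(\ell_{<a})\big).\tag{2}$$

Fix $a$. Condition on the other subpopulations' parameters and on every $\ell_{a'}$ with $a'\ne a$. Let $F'$ be $F$ with $\ell_a$ removed, so $F'$ is now fixed. The literal $\ell_a=(i,b)$ is uniform over the $2(d-r+1)$ literals on coordinates free in $F'_j$. The sums below range over these literals.

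For a final state $\omega$ with classifier $h^\omega$, let
$$\gamma_i(\omega)=\mathbb E_{Y\sim P_{\ell_{<a}}}[h^\omega(j,Y)\,Y_i].$$
The $a$-th term of (2) equals $b\gamma_i(\omega)$. The free coordinates $Y_i$ are orthonormal with mean zero, so Bessel's inequality applied to $h^\omega-\frac12$ gives $\sum_i\gamma_i(\omega)^2\le\frac14$.

Adding $(i,b)$ to $F'_j$ amounts to conditioning the stream on an event of probability $2^{-n_j}$. Hence the likelihood ratio $\Lambda_{i,b}=\mu_{(F')^{j,i,b}}/\mu_{F'}$ exists and is at most $2^{n_j}$. Since $\sum_bb=0$, the expectation of the $a$-th term is
$$\frac1{d-r+1}\ \mathbb E_{\omega\sim\mu_{F'}}\Big[\frac12\sum_{i,b}b\,\gamma_i(\omega)\big(\Lambda_{i,b}(\omega)-1\big)\Big].\tag{3}$$

Put $z_{i,b}=\sqrt{\Lambda_{i,b}}-1$ and $V=\frac12\sum_{i,b}z_{i,b}^2$, so that $\mathbb E_\omega V=\sigma_j(S,F')$. We have $\Lambda-1=z^2+2z$ and $|\gamma_i|\le\frac12$. By Cauchy–Schwarz, the bracket in (3) is at most
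$$\frac V2+2\Big(\frac12\sum_{i,b}\gamma_i^2\Big)^{1/2}\sqrt V\ \le\ \psi(V).$$
We also have $|\Lambda-1|\le2\cdot2^{n_j/2}|z|$, so the bracket is at most $\sqrt{2^{n_j}V}$ as well.

Apply Jensen's inequality to the first bound, sum over $a$, and average over $r$:
$$\delta_j(S)\le\frac1{\rho+1}\sum_{r=1}^{\rho}\frac r{d-r+1}\ \mathbb E_F\big[\psi(\sigma_j(S,F))\ \big|\ |F_j|=r-1\big].$$
Since $r/(d-r+1)\le2/D$, the first claim follows. The second follows in the same way from the second bound. ∎

We next bound sensitivity by information. Fix both $S$ and $F$, so that all bits of $X=(X_1,\dots,X_N)$ are independent. Let $M_{\pi,t}$ be the state after example $t$ of pass $\pi$, and define
$$W_t=(M_{1,t},\dots,M_{p,t};\ M_{1,N},\dots,M_{p-1,N}).$$
Thus $W_t$ gives the state of every pass at time $t$, and also the state in which every pass starts. When $p=1$ it is just the current state. For $u\le t$, let
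$$c(u,t)=I(X_u;W_t\mid X_{<u}).$$
These numbers depend on $S$ and $F$. By the chain rule,
$$\sum_{u\le t}c(u,t)\le H(W_t)\le(2p-1)s.\tag{4}$$

**Lemma 6** (Rectangles). *Let $t_1\le\dots\le t_n$. Given $(W_{t_1},\dots,W_{t_n})$, the parts of $X$ in the segments $(0,t_1],(t_1,t_2],\dots,(t_n,N]$ are independent.*

*Proof.* Fix a value of the tuple that occurs. It prescribes a starting state for each segment in each pass. It also prescribes an ending state, except possibly for the last segment of the last pass. By induction along the run, an input produces this value exactly when each segment takes its prescribed starting states to its prescribed ending states. These inputs form a product set, and conditioning on a product set preserves independence. ∎

**Lemma 7** (Information Cost). *Partition the arrivals of $j$ into consecutive groups $G_1,\dots,G_n$. Choose cut times $t_g\le N$ with $\max G_g\le t_g$, and with $t_g<\min G_{g+1}$ for $g<n$. Then*
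$$\sigma_j(S,F)\le2\sum_{g=1}^n2^{|G_g|}\sum_{u\in G_g}c(u,t_g).$$

*Proof.* Let $\Pi=(W_{t_1},\dots,W_{t_n},W_N)$, which determines the final state. Fix a free coordinate $i$ and a sign $b$. Let $E_g$ be the event that $X_{u,i}=b$ for all $u\in G_g$, and let
$$R_g^{i,b}=\Pr[E_g\mid\Pi]\,/\Pr[E_g].$$
The events $E_g$ are independent. By Lemma 6 they remain independent given $\Pi$. So, for every $A\subseteq[n]$, the product $\prod_{g\in A}R_g^{i,b}$ is the likelihood ratio of the law of $\Pi$ given $\bigcap_{g\in A}E_g$ to its unconditional law. In particular it has mean 1.

Conditioning on all the $E_g$ gives the stream with parameters $F^{j,i,b}$. By data processing and Lemma 12,
$$\mathrm H^2(\mu_F,\mu_{F^{j,i,b}})\le4\sum_g\mathbb E\Big(\sqrt{R_g^{i,b}}-1\Big)^2.\tag{5}$$

By Fact 11(i), the $g$-th term is at most the KL divergence of the law of $\Pi$ given $E_g$ from the law of $\Pi$. The information $I(X_{G_g,i};\Pi)$ is the average of such divergences over the $2^{|G_g|}$ values of $X_{G_g,i}$, and two of these values are the constant strings. Using Fact 11(ii),
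$$\sum_{i,b}\mathbb E\Big(\sqrt{R_g^{i,b}}-1\Big)^2\le2^{|G_g|}\sum_iI(X_{G_g,i};\Pi)\le2^{|G_g|}I(X_{G_g};\Pi).\tag{6}$$

By Fact 11(iii), $I(X_{G_g};\Pi)\le\sum_{u\in G_g}I(X_u;\Pi\mid X_{<u})$. Fix $u\in G_g$. The entries of $\Pi$ before $W_{t_g}$ are functions of $(W_{t_g},X_{<u})$, because their times are less than $u$. The later entries are functions of $(W_{t_g},X_{>t_g})$. Therefore
$$I(X_u;\Pi\mid X_{<u})\le I(X_u;W_{t_g},X_{>t_g}\mid X_{<u})=c(u,t_g).$$
The equality holds because $X_{\le t_g}$ and $X_{>t_g}$ are independent given $W_{t_g}$, again by Lemma 6. Combining this with (5) and (6) proves the lemma. ∎

## 5 A Lower Bound for One Pass

We begin with the cost of storing the answer.

**Lemma 8** (Output Size). *With any number of passes, advantage at least $\delta$ requires*
$$s\ge\frac{\delta k}2\log(1+8\delta D).$$

*Proof.* Fix a classifier $h$, and let $A_j=h_j(F_j)-h_j(\emptyset)$. Over random $F$, these variables are independent, have mean zero, and are at most 1.

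Let $J$ be the set of coordinates fixed by $F_j$. Expanding $h(j,\cdot)$ in the Fourier basis and averaging over the signs of the literals gives
$$\mathbb EA_j^2=\sum_{R\ne\emptyset}\widehat{h(j,\cdot)}(R)^2\Pr[R\subseteq J]\le\frac14\cdot\frac\rho{2d}=\frac1{8D}.$$
For $\lambda>0$, Bennett's bound on the moment generating function gives
$$\ln\mathbb Ee^{\lambda A_j}\le\frac{e^\lambda-1-\lambda}{8D}\le\frac{\lambda(e^\lambda-1)}{16D}.$$

The learner outputs one of at most $2^s$ classifiers. Bounding the maximum over them by a sum and applying Jensen's inequality,
$$\lambda\delta k\le s\ln2+\frac{k\lambda(e^\lambda-1)}{16D}.$$
Take $\lambda=\ln(1+8\delta D)$. The last term becomes $\lambda\delta k/2$, and the claim follows. ∎

If $D<2$, Lemma 8 gives $s\ge\frac32\delta^2k\ge\frac38(\delta D)^2k$. This implies Theorems 9 and 10 below, so their proofs assume $D\ge2$.

**Theorem 9** (One-Pass Lower Bound). *Every one-pass learner with advantage at least $\delta$ satisfies*
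$$\text{(a)}\quad s\ge\frac{\Phi k}{128\,T},\qquad\qquad\text{(b)}\quad s\ge\frac{(\delta D)^2k}{128\,T}\,2^{-T-\sqrt{2T/\delta}}.$$

*Proof.* Let $\nu(u)$ be the time just before the next arrival of subpopulation $S_u$ after $u$, or $N$ if there is none. Apply Lemma 7 with singleton groups and these cut times:
$$\sum_j\sigma_j(S,F)\le4\sum_{t=1}^N\sum_{u\le t}\mathbf 1\{\nu(u)=t\}\,c(u,t).$$

With one pass, $c(u,t)$ depends only on $F$ and $S_{\le t}$. For $t<N$, the event $\nu(u)=t$ requires $S_{t+1}=S_u$. Given $F$ and $S_{\le t}$, this has probability $1/k$. So (4) yields
$$\mathbb E\,\frac1k\sum_j\sigma_j\le\frac4k\Big(\frac{Ns}k+s\Big)\le\frac{8sT}k.\tag{7}$$
Lemma 5 and Jensen's inequality give $\delta\le\frac2D\psi(8sT/k)$. Part (a) follows from (1) with $y=\delta D/4$.

For (b), let $\theta=T+\sqrt{2T/\delta}$. Chebyshev's inequality gives $\Pr[n_j>\theta]\le\delta/2$. Use $\delta_j\le1$ on that event and the second bound of Lemma 5 otherwise. With (7), this gives $\frac\delta2\le\frac2D\sqrt{2^\theta\cdot8sT/k}$, which rearranges to (b). ∎

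Theorem 13 matches part (a) and Lemma 8 up to a constant factor for every fixed $\delta\le1/32$. This proves Theorem 1. The constant is independent of $\delta$ as long as $\delta\ge\max\{1/k,D^{-1/2}\}$.

Part (b) shows that the condition on $N$ in Theorem 1 is needed. For constant $\delta$ and $T\le0.99\log D$, it exceeds the formula of Theorem 1 by a factor of $D^{\Omega(1)}$.

## 6 A Lower Bound for Multiple Passes

With several passes, $c(u,t)$ can depend on future arrivals, so the proof of (7) fails. We instead place the cuts at random inside long gaps.

**Theorem 10** (Multi-Pass Lower Bound). *Every $p$-pass learner with advantage at least $\delta$ satisfies*
$$s\ge\frac{\Phi k}{2^{13}\,p\,T\,\Gamma}.$$

*Proof.* Let $m=\lceil\sqrt{2\log U}\rceil+2$. Then $2^m\le8\Gamma$ and $m(m-1)/2\ge\log U+1$.

For a time $u$, let $u=u_1<u_2<\cdots$ be the successive arrivals of subpopulation $S_u$. Set $u_a=\infty$ once they run out. Call $u$ *bursty* if $u_{m+1}$ is finite and
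$$u_{a+1}-u_a<k2^{a-m}\qquad\text{for all }a=1,\dots,m.$$
Given the earlier gaps, a gap is shorter than $x$ with probability at most $x/k$. Hence
$$\Pr[u\text{ is bursty}]\le\prod_{a=1}^m2^{a-m}=2^{-m(m-1)/2}\le\frac1{2U}.\tag{8}$$

**Grouping the arrivals.** Fix $S$ and $F$. For each subpopulation, repeatedly take its first ungrouped arrival $u$ and do the following.

- If $u$ is bursty, form the group $\{u\}$ with cut time $u$.
- Otherwise, take the least $a\le m$ with $u_{a+1}-u_a\ge k2^{a-m}$, and form the group $\{u_1,\dots,u_a\}$. Choose $t$ uniformly from the $\lceil k2^{a-m}\rceil$ consecutive integers starting at $u_a$, and use the cut time $\min\{t,N\}$.

In the second case $t<u_{a+1}$, so Lemma 7 applies to every choice of cuts. We average its bound over those choices, writing $c(u,t)=c(u,N)$ for $t>N$.

By (4), a group of the first kind contributes at most $4c(u,u)\le8ps$. A group $G$ of the second kind, of size $a$, contributes at most
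$$2\cdot2^a\cdot\frac{2^{m-a}}k\sum_{u\in G}\sum_{t=u}^{N+k}c(u,t).$$
The coefficient does not depend on $a$, and each time $u$ lies in exactly one group. By (4), all groups of the second kind together contribute at most
$$\frac{2^{m+1}}k\,(N+k)\cdot2ps\le8\cdot2^mpsT.$$
Thus, for any $A\subseteq[k]$ whose subpopulations have $\xi_A$ bursty arrivals in total,
$$\sum_{j\in A}\sigma_j(S,F)\le8ps\,(2^mT+\xi_A).\tag{9}$$

**Accounting for bursts.** We choose $A$ as a function of $S$.

- If $U=k$, let $A=[k]$. By (8), $\mathbb E\,\xi_A\le T$.
- Otherwise $U=T/\delta$. Let $A$ be the set of subpopulations with no bursty arrival. Then $\xi_A=0$, and (8) gives $\mathbb E(k-|A|)\le N/(2U)=\delta k/2$.

In both cases, using $\delta_j\le1$ and (9),
$$\mathbb E\,\frac1k\sum_{j\in A}\delta_j\ge\frac\delta2\qquad\text{and}\qquad\mathbb E\,\frac1k\sum_{j\in A}\sigma_j\le\frac{128\,psT\Gamma}k.$$
Lemma 5 and Jensen's inequality, with $\psi(0)=0$, give $\frac\delta2\le\frac2D\psi(128\,psT\Gamma/k)$. The theorem follows from (1) with $y=\delta D/8$. ∎

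## Appendix A: Preliminaries

We use the following standard facts.

**Fact 11.**

(i) $\mathrm H^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$.

(ii) If $Z_1,\dots,Z_n$ are independent, then $\sum_iI(Z_i;\Pi)\le I(Z_1,\dots,Z_n;\Pi)$ for every $\Pi$.

(iii) Under the same assumption, $I(Z_G;\Pi)\le\sum_{u\in G}I(Z_u;\Pi\mid Z_{<u})$ for every $G\subseteq[n]$.

The next lemma is Jayram's (2009) inequality, written for likelihood ratios. We include a proof.

**Lemma 12.** *Let $R_1,\dots,R_n\ge0$ be random variables with $\mathbb E\prod_{g\in A}R_g=1$ for every $A\subseteq[n]$. Then*
$$\mathbb E\Big(\prod_g\sqrt{R_g}-1\Big)^2\le4\sum_g\mathbb E\big(\sqrt{R_g}-1\big)^2.$$

*Proof.* Pad with variables equal to 1 so that $n$ is a power of two. Let $v_A=\prod_{g\in A}\sqrt{R_g}-1$, and let
$$\phi(A)=\mathbb Ev_A^2=2-2\,\mathbb E\prod_{g\in A}\sqrt{R_g}.$$
For disjoint $A$ and $B$, expanding the square gives $\mathbb E(v_A-v_B)^2=\phi(A\cup B)$. So any partition into an even number $l$ of parts satisfies
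$$\sum_{a\ne a'}\phi(A_a\cup A_{a'})=2l\sum_a\phi(A_a)-2\,\mathbb E\Big(\sum_av_{A_a}\Big)^2\le2l\sum_a\phi(A_a).$$
Averaging over perfect matchings of the parts, we can merge them in pairs so that the sum of $\phi$ grows by a factor of at most $l/(l-1)$. Start from singletons and repeat until one part remains. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

## Appendix B: An Upper Bound for One Pass

Both of our algorithms use the following ingredients.

**Simple Subpopulations.** Let $d'=\lceil D/2\rceil$. Call $j$ *simple* if $F_j$ fixes exactly one coordinate in $[d']$. Let $Z$ count the fixed coordinates in $[d']$. Then $\mathbb EZ=d'/(2D)\ge\frac14$ and $\mathbb EZ(Z-1)\le\frac{d'-1}D\,\mathbb EZ\le\frac12\mathbb EZ$. Hence
$$\Pr[j\text{ is simple}]\ge\mathbb EZ-\mathbb EZ(Z-1)\ge\tfrac18.$$

**Jobs.** A *job* is assigned a subpopulation and an interval of at most $w$ coordinates in $[d']$. It stores the literals that the subpopulation's next example has on that interval. It then compares them with the following $L$ examples of the subpopulation, deletes each literal that is contradicted, and reports the survivors. A literal on a free coordinate survives $a$ comparisons with probability $2^{-a}$.

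After $a$ comparisons, we store $z$ surviving literals with a Golomb–Rice style code. Split the interval into buckets of $2^a$ coordinates, write the bucket counts in unary, and list the offsets and signs. This takes at most
$$\lceil w2^{-a}\rceil+(a+2)z\quad\text{bits}.\tag{10}$$

**The Classifier.** The learner keeps the first literal reported for each $j$. It accepts $(j,y)$ unless $y$ violates that literal. A reported literal agrees with an example, so it never contradicts $F_j$. The advantage on $j$ is therefore $\frac12$ if the kept literal lies in $F_j$, and zero otherwise.

**Theorem 13.** *If $T\ge C\log(2D)$ and $\delta\le1/32$, there is a one-pass learner with advantage at least $\delta$ and space*
$$O\Big(\lceil\delta k\rceil\Big(\frac DT+\log(2D)\Big)\Big).$$

*Proof.* Let $L=\lceil\log d'\rceil+6$ and $n=\min\{d',\lfloor T/4\rfloor\}$. We may assume $T\ge4L$. Split $[d']$ into $n$ intervals of length at most $w=\lceil d'/n\rceil$.

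The learner serves the first $k'=\lceil32\delta k\rceil$ subpopulations. At the $v$-th example of a served subpopulation, for $v\le n$, it starts a job on the $v$-th interval. The subpopulation's open jobs have then made different numbers of comparisons. Let $z_a$ be the number of literals held by the job that has made $a$ comparisons. The learner abandons the subpopulation if $\sum_a(a+2)z_a$ would exceed $20w+5L+2$.

**Space Analysis.** A counter that stops at $n+L$ determines the intervals and the progress of all open jobs of a subpopulation. By (10) and the cap, each served subpopulation uses $O(w+L)$ bits. Since $w=O(1+D/T)$, the space bound follows.

**Error Analysis.** Suppose $j$ is served and simple, and consider the run without the cap. The true literal adds at most $L+2$ to the capped sum. Let $Z'$ be the rest of the sum at a given step. Different coordinates are independent, so
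$$\mathbb E\,2^{Z'/2}\le\exp\Big(w\sum_{a\ge0}2^{-a}2^{(a+2)/2}\Big)\le2^{10w}.$$
Hence $\Pr[Z'>20w+4L]\le2^{-2L}$. There are three ways to fail.

- The cap is exceeded in one of the $n+L\le2^L$ steps. This has probability at most $1/64$.
- A free coordinate is reported. This has probability at most $d'2^{-L}\le1/64$.
- Fewer than $n+L\le T/2$ examples of $j$ arrive. By Chebyshev's inequality, this has probability at most $4/T\le1/6$.

So the true literal is kept with probability at least $\frac12$. The advantage is at least $\frac{k'}k\cdot\frac18\cdot\frac12\cdot\frac12\ge\delta$. ∎

## Appendix C: An Upper Bound for Multiple Passes

**Theorem 14.** *If $p\ge2$, $k\ge C$, $T\ge C\log(2D)$ and $\delta\le1/64$, there is a $p$-pass learner with advantage at least $\delta$ and space*
$$O\Big(\frac{\delta kD\log U}{p\,T\,\Gamma}+(k+T\Gamma)\log^2(Nd)\Big).$$

*Proof.* The first pass lists some bursts, and the later passes run jobs that start at those bursts. Set
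$$m=\lfloor\sqrt{2\log U}\rfloor-5,\qquad\ell=\lfloor k2^{-m}\rfloor,\qquad L=\lceil\log(Td')\rceil+6,\qquad n=\lfloor T/2\rfloor.$$
For large $C$ we have $m\ge1$, $\ell\ge k2^{-m-1}$, $L\ge10$ and $T\ge22L$. Define the deadlines
$$\tau_a=\ell(2^a-1)\quad(0\le a\le m),\qquad\qquad\tau_{m+v}=k(1+10v)\quad(v\ge1).$$
Note that $\tau_m<k$ and $\tau_{L+1}\le N/2$.

**Trials.** Each $t\in\{0,\dots,nk-1\}$ is a *trial*, owned by the subpopulation $j\equiv t\pmod k$. The trial is a *burst* if $j$ arrives in each of the windows $(t+\tau_{a-1},t+\tau_a]$, for $a=1,\dots,m$. Trials with the same owner have disjoint windows, so they are independent.

Let $x_a=\ell2^{a-1}/k$. Then $x_a\ge2^{a-m-2}$ and $\sum_ax_a<1$. The probability $q_0$ of a burst satisfies
$$q_0\ge\prod_{a=1}^m(1-e^{-x_a})\ge e^{-1}\prod_{a=1}^mx_a\ge2^{-(m+2)^2/2}\ge\frac{2^{3m+10}}U,\tag{11}$$
where the last step uses $\log U\ge(m+5)^2/2$. Set
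$$q=\max\Big\{\frac1\ell,\frac{192\,\delta}T\Big\},\qquad K=\lceil32q\ell\rceil,\qquad B=\Big\lfloor\frac{qT}{192\,\delta}\Big\rfloor\ge1.$$
We have $q\le\max\{2^{m+1},192\}/U\le q_0$. A trial is *marked* if it is a burst and an independent coin of bias $q/q_0$ lands heads, which together have probability exactly $q$. The random string also gives each trial an independent uniform label $\beta_t\in[B]$.

**The First Pass.** Divide the trials into *slots* of $\ell$ consecutive times. List the first $K$ marked trials of every slot.

**Later Passes.** Split $[d']$ into intervals $Q_{\beta,\pi}$, indexed by $\beta\in[B]$ and $\pi\in\{2,\dots,p\}$. Each has length at most $w=\lceil d'/(B(p-1))\rceil$, and some may be empty. In pass $\pi$, for every listed $t$, run a job for its owner on $Q_{\beta_t,\pi}$, using the examples after time $t$. Drop the job in either of two cases:

- for some $a\le L+1$, its $a$-th example has not arrived by time $t+\tau_a$;
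- after some number $a$ of comparisons, it would hold more than $2w2^{-a}+L+1$ literals.

**Space Analysis.** Since $q\ell\ge1$, we have $K\le33q\ell$. The list has at most $KN/\ell\le33qN=O(k+T\Gamma)$ entries, each of $O(\log N)$ bits. In the first pass, each subpopulation has at most one trial in progress, which takes $O(1)$ bits to track.

Consider time $u$ in a later pass. Every open job has $\tau_a\le u-t<\tau_{a+1}$ for some $0\le a\le L$, and has then read at least $a$ examples. By (10) and the cap on literals, it uses
$$O\big((a+1)2^{-a}w+L^2\big)$$
bits. The number of open jobs with a given $a$ is at most
$$K\Big(\frac{\tau_{a+1}-\tau_a}\ell+2\Big)=O\big(K2^{\min\{a,m\}}\big).$$
Charge the $L^2$ term to the job's list entry. The remaining space is
$$O\Big(Kw\sum_{a\ge0}(a+1)2^{\min\{a,m\}-a}\Big)=O(Kwm^2).$$

We have $B\ge qT/(384\delta)$ and $\ell\le64k/\Gamma$. Therefore
$$Kw\le K+\frac{33q\ell d'}{B(p-1)}=O\Big(k+T\Gamma+\frac{\delta kD}{pT\Gamma}\Big).$$
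Since $m^2\le2\log U$, the stated bound holds on every input.

**Error Analysis.** Fix $F$ and a simple $j$, whose fixed coordinate in $[d']$ lies in $Q_{\beta^*,\pi^*}$. Call a trial of $j$ *useful* if it is marked and has label $\beta^*$. Since $nq/B\ge64\delta$, a useful trial exists with probability at least $1-e^{-64\delta}\ge32\delta$.

Condition on $t$ being the first useful trial of $j$. This event depends only on the arrivals of $j$ up to time $t+k$, and on the coins and labels of $j$'s trials. There are four ways to fail.

1. *The trial is not listed.* Condition further on all arrivals of $j$. The other entries of $S$ are independent and uniform over the other $k-1$ subpopulations. The other trials in the slot have owners different from $j$. By (11), each is a burst with probability at most $\prod_a\frac{kx_a}{k-1}\le e^2q_0$, so each is marked with probability at most $8q$. By Markov's inequality, $K$ or more are marked with probability at most $\frac14$.

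2. *The job misses a deadline.* The burst meets the first $m$ deadlines. The arrivals after $t+k$ are independent of the event that $t$ is the first useful trial. The number $Z$ of arrivals of $j$ in $(t+k,t+\tau_{m+v}]$ is binomial with mean $10v$, so $\Pr[Z<v]\le2^{v-1}\mathbb E2^{-Z}\le2^{v-1}e^{-5v}$. The sum over $v\ge1$ is less than $1/64$.

3. *The job holds too many literals in pass $\pi^*$.* Given $S$ and the random string, the number $z$ of free coordinates that survive $a$ comparisons satisfies $\mathbb E2^z\le\exp(w2^{-a})$. So $\Pr[z>2w2^{-a}+L]\le2^{-L}$. The total over $1\le a\le L$ is at most $L2^{-L}<1/64$.

4. *Some job of $j$ reports a free coordinate.* There are at most $T$ trials of $j$, and each examines at most $d'$ coordinates over all passes. The probability is at most $Td'2^{-L}\le1/64$.

With conditional probability at least $\frac12$, none of these occurs and the true literal is kept. The advantage is at least $\frac18\cdot32\delta\cdot\frac12\cdot\frac12=\delta$. ∎

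## Appendix D: From the Core Problem to Agnostic Learning

A *direct sum of $k$ dictators* is a function $(j,x)\mapsto x_{i_j}$ on $[k]\times\{\pm1\}^d$. We use the reduction of BBS, with biased coordinates in place of fixed ones. The resulting factor of $\varepsilon^{-2}$ is the usual strong data processing effect, as in Shamir (2014) and Braverman et al. (2016).

**Corollary 15.** *Let $d\ge2$ and $0<\varepsilon\le1/16$. Every one-pass algorithm that agnostically learns direct sums of $k$ dictators to expected excess error $\varepsilon$ from $N\ge k$ examples uses $\Omega(k^2d/(\varepsilon^2N))$ bits.*

*Proof.* Let $\eta=16\varepsilon$ and $\rho=1$. Modify the core problem so that a literal $(i,b)$ gives coordinate $i$ mean $\eta b$, with all coordinates still independent.

Turn each example $(j,x)$ into the point $(j,yx)$ with label $y$, where $y$ is a fresh uniform sign. With probability $\frac14$, $F_j$ is a single positive literal, and then some dictator has accuracy $\frac12+\frac\eta2$ on $j$. Otherwise the best accuracy on $j$ is $\frac12$. The learned hypothesis $g$ therefore has expected accuracy at least $\frac12+\frac\eta8-\varepsilon$. The test $h(j,x)=\Pr_y[g(j,yx)=y]$ has mean $\frac12$ on uniform inputs, so its advantage is at least $\eta/16$.

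Two steps of Section 4 change. In Lemma 5, the term in (2) becomes $\eta b\gamma_i$, so the first bound gains a factor of $\eta$.

In Lemma 7, adding a literal now multiplies the density of the stream by $\prod_{u:S_u=j}(1+\eta bX_{u,i})$. For the singleton group $\{u\}$, take
$$R^{i,b}=1+\eta b\,\mathbb E[X_{u,i}\mid\Pi].$$
By Lemma 6, products of these variables are again likelihood ratios, so (5) holds. Pinsker's inequality gives
$$\mathbb E\big(\sqrt{R^{i,b}}-1\big)^2\le\mathbb E(R^{i,b}-1)^2\le2\eta^2I(X_{u,i};\Pi).$$
Thus (6), and hence (7), gains a factor of $2\eta^2$.

Together these give $\frac\eta{16}\le\frac{2\eta}d\,\psi(16\eta^2sT/k)$. By (1), $\eta^2sT/k=\Omega(d)$. ∎

BBS embed this class, by a one-hot encoding of $j$, into $k$-sparse linear classifiers over degree-2 features and into $k$-term 2-DNFs. The corollary therefore holds for those classes when $d\ge4$ and $k\le d/2$. With $\kappa=k\log d$, it gives a bound of $\tilde\Omega(d\kappa)$ at the sample size $N=\Theta(\kappa/\varepsilon^2)$, for every $\varepsilon\le1/16$.
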